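# Optimal Rates for Convex Aligned Multi-Objective Optimization without Optimal Values

Claude

*Autonomous unpublished manuscript*

## Abstract

In Aligned Multi-Objective Optimization (AMOO), $m$ convex losses share a minimizer and the goal is to make the largest optimality gap small. Kretzu, Ullrich and Efroni (2025) obtained rates independent of $m$, but their algorithms must be told the optimal value of every loss. We determine the minimax rates without this information, up to absolute constants, for every $m$ and every number $K$ of queries to all values and gradients. For Lipschitz losses the rate is $\min\{1,\sqrt{m/K}\}$, so no algorithm converges uniformly in $m$. For smooth losses the deterministic rate is
$$\min\Big\{\frac{m}{K^2},\ \frac{\sqrt{\log(2+m/K)}}{K},\ \frac1{K^{2/3}}\Big\}.$$
Accelerated descent with equal weights is therefore optimal when $m\le K$, and adaptive weights do better when $m\gg K$. The best rate independent of $m$ is $K^{-2/3}$, even for randomized algorithms, and a simple momentum method attains it. We also find the minimax rates under approximate alignment.

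## 1 Introduction

Models are often trained on many losses that do not conflict, such as related tasks or several rewards for the same behavior. Efroni et al. (2025) formalized this as AMOO, asked how an optimizer can profit from such feedback, and left the optimal rates open. The question is also debated empirically, since a tuned equal-weight sum often matches specialized multi-task optimizers (Kurin et al., 2022; Xin et al., 2022).

For convex losses, Kretzu et al. (2025) proposed the maximum gap
$$\mathrm{MG}(x)=\max_{i\in[m]}\big(f_i(x)-f_i^\star\big),\qquad f_i^\star=\min_x f_i(x),$$
and gave algorithms whose rates do not depend on $m$. These algorithms take $f_1^\star,\dots,f_m^\star$ as input. Given those numbers, MG is a single convex function that can be evaluated. Usually they are unknown, since each task has its own irreducible loss. The optimizer then cannot see which task is lagging.

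We determine what alignment alone makes possible. Table 1 summarizes the results.

| Losses | Optimal values given (known bounds) | Optimal values unknown (this work) | Optimal method |
|---|---|---|---|
| $G$-Lipschitz | $O(GD/\sqrt K)$ | $\Theta(GD\min\{1,\sqrt{m/K}\})$ | estimate each value separately |
| $\beta$-smooth, $m\le K$ | $O(\beta D^2/K^2)$ | $\Theta(\beta D^2m/K^2)$ | accelerated equal weights |
| $\beta$-smooth, $K\le m\le K2^{K^{2/3}}$ | $O(\beta D^2/K^2)$ | $\Theta(\beta D^2\sqrt{\log(2+m/K)}/K)$ | Algorithm 2 |
| $\beta$-smooth, larger $m$ | $O(\beta D^2/K^2)$ | $\Theta(\beta D^2K^{-2/3})$ | Algorithm 1 |

*Table 1: Worst-case MG of the best deterministic method after $K$ queries. $D$ bounds the distance to a common minimizer.*

Section 4 proves the lower bounds. The main tool is an adversary that keeps many objectives above their optimal values while preserving a nearby common minimizer. Section 5 gives matching algorithms. Section 6 treats objectives that are aligned only up to an error $\epsilon$. With many smooth objectives, this costs order $\sqrt\epsilon$, compared with $\epsilon$ when the optimal values are given.

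## 2 Preliminaries: AMOO with Unknown Optimal Values

Let $f_1,\dots,f_m:\mathbb R^n\to\mathbb R$ be convex functions that attain their minima. Either all are $G$-Lipschitz, or all are $\beta$-smooth, meaning that their gradients are $\beta$-Lipschitz. Norms are Euclidean. The instance is *$\epsilon$-aligned* if some point $x_\star$ satisfies
$$\|x_\star\|\le D,\qquad \mathrm{MG}(x_\star)\le\epsilon .$$
It is *aligned* if this holds with $\epsilon=0$.

A *query* at $x$ returns $f_i(x)$ and a subgradient of $f_i$ at $x$ for every $i$. An algorithm knows $m,n,D,\epsilon$ and $G$ or $\beta$. It makes $K$ adaptive queries and outputs any point. The *minimax error* is the smallest worst-case MG that an algorithm can guarantee, maximized over $n$. For randomized algorithms we use the expected MG.

Every $\beta$-smooth $f$ with minimum $f^\star$ satisfies
$$\|\nabla f(x)\|^2\le2\beta\,(f(x)-f^\star).\tag{1}$$

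For a finite convex function $\phi$, let $M\phi(x)=\min_z\{\phi(z)+\frac12\|x-z\|^2\}$ be its Moreau envelope. The minimizer $z=\mathrm{prox}_\phi(x)$ is characterized by $x-z\in\partial\phi(z)$. The envelope is convex and 1-smooth, with gradient $x-z$. It is at most $\phi$, and has the same minimum and minimizers. The definition gives the following locality property.

**(L)** If $\phi'\ge\phi$, with equality at $\mathrm{prox}_\phi(x)$, then $M\phi'$ and $M\phi$ have the same value and gradient at $x$.

We build hard instances at one scale. The map $f\mapsto\frac{\beta D^2}{R^2}f(R\,\cdot/D)$ turns a 1-smooth instance of radius $R$ into a $\beta$-smooth instance of radius $D$. Lipschitz instances rescale similarly.

## 3 Prior Work

Efroni et al. (2025) analyzed AMOO under a strong convexity condition. The closest work is Kretzu et al. (2025). With the optimal values given, their PAMOO and MG-AMOO methods achieve $O(GD/\sqrt K)$ and $O(\beta D^2/K)$. With the same information, Nesterov's method for a maximum of smooth functions achieves $O(\beta D^2/K^2)$ (Nesterov, 2004, §2.3). The lower bound of Kretzu et al. concerns one algorithm: in their example, equal weights with Polyak steps retains a gap of order $GD$ while $K\le m$.

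Unknown optimal values also arise in minimax excess risk optimization (Agarwal and Zhang, 2022). Zhang et al. (2024) estimate each value separately and then solve a min-max problem, and we use this two-stage scheme. He et al. (2024) estimate the gaps from gradients. The $\Omega(\sqrt{m/K})$ lower bound of Soma et al. (2022) counts noisy samples of one loss at a time. In our model a query reveals exact information on all $m$ losses, and the losses are aligned.

For smooth losses with unknown values, we are aware only of elementary bounds. Accelerating the average gives $O(\beta D^2m/K^2)$, and descending along the longest gradient gives $O(\beta D^2/\sqrt K)$.

Our lower bounds build on resisting oracles (Nemirovski and Yudin, 1983), smoothed maxima of affine functions (Guzmán and Nemirovski, 2015), hidden random directions (Woodworth and Srebro, 2016), and walls that neutralize distant queries (Bubeck et al., 2019). Algorithm 1 couples projections with momentum, as accelerated level methods do (Lan, 2015). The halving in Algorithm 2 follows an idea from collaborative learning (Blum et al., 2017).

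## 4 The Minimax Rates & Lower Bounds

Define
$$\rho(m,K)=\min\Big\{\frac m{K^2},\ \frac{\sqrt{\log_2(2+m/K)}}K,\ K^{-2/3}\Big\}.$$

**Theorem 1 (Minimax rates).** For all $m,K\ge1$, the minimax error over aligned instances is

1. $\Theta(GD\min\{1,\sqrt{m/K}\})$ for $G$-Lipschitz objectives, for deterministic and for randomized algorithms;
2. $\Theta(\beta D^2\rho(m,K))$ for $\beta$-smooth objectives and deterministic algorithms.

This section proves the lower bounds. Throughout, $T=K+1$, the queries are $x_1,\dots,x_K$, and the output is $x_T$.

### 4.1 Lipschitz Objectives

Each hard objective is a linear tilt of one shared function $h$, cut off from below by a constant *floor*. If the algorithm never reaches the floor of some objective, that floor can be lowered without being noticed.

**Theorem 2.** In sufficiently high dimension, every randomized algorithm has an aligned $G$-Lipschitz instance with $\mathbb E\,\mathrm{MG}(x_T)\ge \frac{GD}{12}\lceil4K/m\rceil^{-1/2}$.

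*Proof.* Put $L=\lceil4K/m\rceil$, $\gamma=L^{-1/2}$ and $\eta=1/(4\sqrt{mL})$. Fix orthonormal vectors $u_1,\dots,u_m$. For $(i,t)\in[m]\times[L]$, draw $w_{i,t}$ independently and uniformly from the unit sphere of its own $B$-dimensional subspace. These subspaces are orthogonal to each other and to all $u_i$. For $j\in\{0,\dots,m\}$, define the instance $F^j$ by
$$h(x)=\max_{i,t}\langle w_{i,t}-\gamma u_i,x\rangle,\qquad f_i^j(x)=\max\big\{3\|x\|-8,\ \ h(x)+\gamma\langle u_i,x\rangle,\ \ -2\eta-\gamma\mathbf 1_{i=j}\big\}.$$
These functions are 3-Lipschitz, and the first term is strictly largest when $\|x\|>8$.

For $j\ge1$, the point
$$x_\star=-u_j-\gamma\sum_tw_{j,t}-2\eta\sum_{i,t}w_{i,t}$$
has norm at most $\sqrt2+\frac12<2$ and satisfies $h(x_\star)=-2\eta$. Every $f_i^j$ equals its floor there. So $F^j$ is aligned with $G=3$ and $D=2$.

The oracle differentiates the first maximal term. For $h$ it uses the first maximizing pair $(i,t)$, which we call *exposed*. An answer of $F^0$ is determined by the query, the exposed pair and that pair's vector.

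Fix the algorithm's random bits and run it on $F^0$. For a fixed list $\pi$ of at most $K$ pairs, let $x^\pi$ be the next point the algorithm produces when its queries are answered as if these pairs were exposed. This point is independent of each $w_{i,t}$ outside the list, so Chebyshev's inequality gives
$$\Pr\big(\|x^\pi\|\le8,\ |\langle w_{i,t},x^\pi\rangle|>\eta\big)\le 64/(B\eta^2).$$
The number of lists and pairs does not depend on $B$. For large $B$, with probability at least $2/3$, every $x_k$ of norm at most 8 therefore satisfies $|\langle w_{i,t},x_k\rangle|\le\eta$ for all pairs that are never exposed.

Suppose this event holds. At most $K/L\le m/4$ indices have all their pairs exposed. For any other index $j$, we have $f_j^0(x_k)\ge-\eta$ for all $k\le T$, so the floor of this objective is never active. The run on $F^j$ then coincides with the run on $F^0$, and its output has gap at least $\gamma$. Choosing $j\in[m]$ uniformly gives expected gap at least $\frac23\cdot\frac34\gamma=\gamma/2$. Averaging over the random bits and rescaling proves the theorem. ∎

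### 4.2 Smooth Objectives

Smoothness makes floors harder to hide. By (1), an objective with a large gradient lies well above its floor, yet one short vector must reach all floors. We use two kinds of tilts. Private directions give the factor $N$ below. Directions indexed by a binary tree let the floors sink through $E$ phases, at the price of half the objectives per phase, and give the factor $\sqrt E$.

**Theorem 3.** Let $N,E$ be positive integers with $N\le T$, $E\le T^{2/3}$ and $N2^{E-1}\le m$. If $n\ge3m+2T$, every deterministic algorithm has an aligned $\beta$-smooth instance with
$$\mathrm{MG}(x_T)\ge\frac{\beta D^2}{70}\cdot\frac{N\sqrt E}{T^2}.$$

If $m\le T$, take $N=m$ and $E=1$. Otherwise take $N=T$ and $E=\min\{1+\lfloor\log_2(m/T)\rfloor,\lfloor T^{2/3}\rfloor\}$. This gives the lower bound in Theorem 1(2).

*Proof.* We keep a parameter $\delta>0$ free until the last step, and set
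$$\gamma=\frac{N\sqrt\delta}T,\qquad s^2=\frac{\delta E}T,\qquad\sigma^2=\frac{\delta N}T,\qquad e(k)=\Big\lceil\frac{kE}T\Big\rceil .$$
Round $k$ belongs to phase $e(k)$. We treat the output as the query of round $T$.

**Step 1: tilts and active sets.** Index the objectives by $I=\{0,1\}^{E-1}\times[N]$, and let any surplus objectives be zero. Take orthonormal vectors $u_i$ for $i\in I$ and $v_\pi$ for binary strings $\pi$ of length $0,\dots,E-1$. For $i=(b,r)$, let $P_i$ be the sum of $v_\pi$ over the $E$ prefixes of $b$, and put
$$a_i=\gamma u_i+\sqrt{\delta/E}\,P_i .$$
Then $\|a_i\|^2\le2\delta$ and $\langle a_i,a_{i'}\rangle\ge0$. For a probability vector $p$ on $I$, write $a_p=\sum_ip(i)a_i$.

Fix a secret string $b^\star\in\{0,1\}^{E-1}$. For $i=(b,r)$, let $d(i)\in[E]$ be the number of common prefixes of $b$ and $b^\star$, including the empty one. In round $k$ the adversary will choose a probability vector $p_k$ supported on the *active set*
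$$A_k=\Big\{i:\ d(i)\ge e(k),\ \ \sum_{l<k}p_l(i)\le 2T/N\Big\}.$$
These sets decrease from $A_1=I$. There are $N$ indices with $d(i)=E$, and fewer than $N/2$ indices violate the second condition. Hence $|A_k|>N/2$.

Define $\Lambda_k(i)=ks^2+\sigma^2\sum_{l\le k}p_l(i)$, which increases with $k$. Since $\sigma^2\le\delta$,
$$\Lambda_k(i)\le\delta\,(d(i)+3)\qquad\text{for }i\in A_k.\tag{2}$$

**Step 2: one round.** Start with $h_0=-\infty$. Given $x_k$, choose a unit vector $w_k$ orthogonal to all $u_i$ and $v_\pi$, to $x_1,\dots,x_k$, and to $w_1,\dots,w_{k-1}$. For $p$ in the simplex on $A_k$, define
$$s(p)=\sqrt{s^2+\sigma^2\|p\|^2},\qquad \ell_p(z)=\langle s(p)w_k-a_p,\,z\rangle-\langle p,\Lambda_{k-1}\rangle,$$
$$z(p)=\mathrm{prox}_{\max\{h_{k-1},\ell_p\}}(x_k),\qquad V_i(p)=\langle a_i,z(p)\rangle+\Lambda_{k-1}(i)+s^2+\sigma^2p(i).$$
The map $V$ is continuous. Let $\Pi$ be the projection onto the simplex. By Brouwer's theorem, $p\mapsto\Pi(p-V(p))$ has a fixed point $p_k$, and it satisfies
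$$\langle p_k,V(p_k)\rangle\le V_i(p_k)\qquad\text{for all }i\in A_k.$$
Set $s_k=s(p_k)$, $\ell_k=\ell_{p_k}$, $z_k=z(p_k)$ and $h_k=\max\{h_{k-1},\ell_k\}$. All choices are made by fixed rules from the history and $A_k$.

The vector $x_k-z_k$ is a convex combination of the slopes of $\ell_1,\dots,\ell_k$. Thus $\langle w_k,z_k\rangle\ge-s_k$, which gives $\ell_k(z_k)\ge-\langle p_k,V(p_k)\rangle$. Since $V_i(p_k)=\langle a_i,z_k\rangle+\Lambda_k(i)$, we obtain
$$\langle a_i,z_k\rangle+h_k(z_k)\ge-\Lambda_k(i)\qquad\text{for all }i\in A_k.\tag{3}$$
Inequality (3) also hides all later pieces. For $l>k$ we have $w_l\perp z_k$, $A_l\subseteq A_k$ and $\Lambda_{l-1}\ge\Lambda_k$. Hence
$$\ell_l(z_k)=-\sum_ip_l(i)\big(\langle a_i,z_k\rangle+\Lambda_{l-1}(i)\big)\le h_k(z_k).\tag{4}$$

**Step 3: the objectives and the answers.** Let $t(i)\le T$ be the last round in which $i$ is active. After round $T$, choose $j\in A_T$ with
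$$\sum_{k\le T}\frac{p_k(j)^2}{\|p_k\|^2}\le\frac{2T}N.\tag{5}$$
This is possible because the left side sums to $T$ over all indices and $|A_T|>N/2$. Define
$$\mu_i=-\Lambda_{t(i)}(i)-\gamma\mathbf 1_{i=j},\qquad\phi_i=\max\{\langle a_i,\cdot\rangle+h_{t(i)},\ \mu_i\},\qquad f_i(x)=M\phi_i(x+a_i).$$
Each $f_i$ is convex and 1-smooth.

The adversary can answer query $k$ before knowing the later rounds. If $i\notin A_k$, then $t(i)<k$ and $i\ne j$, so $f_i$ is already determined. If $i\in A_k$, the adversary returns the value and gradient of $M(\langle a_i,\cdot\rangle+h_k)$ at $x_k+a_i$. The corresponding proximal point is $z_k$. The function $\phi_i$ dominates $\langle a_i,\cdot\rangle+h_k$, and by (3) and (4) the two agree at $z_k$. By (L), the answer is correct for $f_i$.

**Step 4: a common minimizer.** Let $c=u_j+\sqrt{\delta E}\,P_j$. Since $d(j)=E$,
$$\|c\|^2=1+\delta E^2,\qquad\langle a_i,c\rangle=\gamma\mathbf 1_{i=j}+\delta\,d(i).$$
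Put $\xi_k=\sum_ip_k(i)\,(d(i)-e(k))\ge0$ and
$$x^\circ=-c-\sum_k\frac{\gamma p_k(j)}{s_k}w_k,\qquad x_\star=x^\circ-\sum_k\frac{\delta(\xi_k+7)}{s_k}w_k.$$
We have $\langle p_k,\Lambda_{k-1}\rangle\ge(k-1)s^2\ge\delta(e(k)-2)$. So for all $i$ and $k$,
$$\begin{aligned}\langle a_i,x^\circ+a_i\rangle+\ell_k(x^\circ+a_i)&=\langle a_i-a_{p_k},\,a_i-c\rangle-\gamma p_k(j)-\langle p_k,\Lambda_{k-1}\rangle\\&\le-\gamma\mathbf 1_{i=j}-\delta d(i)+\delta(\xi_k+4)\\&\le\mu_i+\delta(\xi_k+7),\end{aligned}\tag{6}$$
where the last line uses (2). Replacing $x^\circ$ by $x_\star$ lowers the left side by exactly $\delta(\xi_k+7)$. Hence $\phi_i(x_\star+a_i)=\mu_i$. Thus $x_\star$ minimizes every $f_i$, and $f_i^\star=\mu_i$. By (3), $f_j(x_T)\ge-\Lambda_T(j)$, so
$$\mathrm{MG}(x_T)\ge\gamma.\tag{7}$$

**Step 5: the norm of the minimizer.** Apply the inequality $\frac{(y+y')^2}{q+q'}\le\frac{y^2}q+\frac{y'^2}{q'}$ with $q=\sigma^2\|p_k\|^2$ and $q'=s^2$. Using (5) and $\gamma^2/\sigma^2=N/T$, we get
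$$\|x^\circ\|^2\le3+\delta E^2,\qquad\|x_\star\|^2\le3+\delta E^2+\frac{\delta T}E\sum_{k\le T}(\xi_k+7)^2.\tag{8}$$

Now draw $b^\star$ uniformly. The first $k$ rounds depend only on its first $e(k)-1$ bits. Given these bits, for each $i\in A_k$ the variable $X=d(i)-e(k)$ satisfies $\Pr(X\ge r)\le2^{-r}$. Thus $\mathbb EX\le1$ and $\mathbb EX^2\le3$, and Jensen's inequality gives $\mathbb E(\xi_k+7)^2\le66$. Fix a $b^\star$ for which the sum in (8) is at most $66T$.

Take $\delta=E/T^2$. Then $\delta E^2\le1$, so $\|x_\star\|^2\le70$, while $\gamma=N\sqrt E/T^2$. Rescaling completes the proof. ∎

When $m$ is large, randomization helps little. The next result is proved in Appendix B.

**Theorem 4.** If $m\ge10^5T^3$, the randomized minimax error over aligned $\beta$-smooth instances is
$$\Omega\Big(\beta D^2\min\Big\{\frac1K\sqrt{\frac{\log m}{\log T}},\ K^{-2/3}\Big\}\Big).$$

## 5 Optimal Optimizers for Convex AMOO

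We allow $\epsilon\ge0$ in the analyses below, so that Section 6 can reuse them. Theorem 1 needs only $\epsilon=0$.

### 5.1 A Polyak Method without Optimal Values

By duality, a PAMOO step from $y$ is the projection onto the half-spaces $\langle\nabla f_i(y),z-y\rangle\le-(f_i(y)-f_i^\star)$. We replace each unknown gap by its lower bound from (1) and add constant momentum. The resulting method uses neither function values nor $D$.

> **Algorithm 1 (Value-free PAMOO).** Set $x_1=z_1=0$ and $\tau=\frac12K^{-1/3}$. For $k=1,\dots,K$:
> 1. Query $y_k=(1-\tau)x_k+\tau z_k$.
> 2. Let $z_{k+1}$ be the projection of $z_k$ onto
> $$H_k=\Big\{z:\ \langle\nabla f_i(y_k),z-y_k\rangle\le\epsilon-\tfrac1{2\beta}\|\nabla f_i(y_k)\|^2\ \text{ for all }i\Big\}.$$
> 3. Set $x_{k+1}=(1-\tau)x_k+\tau z_{k+1}$.
>
> Return $x_{K+1}$.

**Theorem 5.** For any number of $\epsilon$-aligned $\beta$-smooth objectives,
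$$\mathrm{MG}(x_{K+1})\le5\beta D^2K^{-2/3}+2D\sqrt{\beta\epsilon}+\epsilon.$$

*Proof.* Convexity and (1) give $x_\star\in H_k$. Write $\nu_k=\|z_{k+1}-z_k\|$. The projection inequality $\|z_{k+1}-x_\star\|^2\le\|z_k-x_\star\|^2-\nu_k^2$ gives $\sum_k\nu_k^2\le D^2$. It also shows that all $z_k$, and hence all $x_k$, lie within distance $D$ of $x_\star$.

Fix $i$ and put $g_k=\nabla f_i(y_k)$. Since $\|x_{k+1}-y_k\|=\tau\nu_k$, smoothness and convexity give, for every $u$,
$$f_i(x_{k+1})\le f_i(u)+\langle g_k,x_{k+1}-u\rangle+\tfrac\beta2\tau^2\nu_k^2.\tag{9}$$
The updates imply
$$x_{k+1}-x_k=\frac\tau{1-\tau}\big[(z_{k+1}-y_k)+\tau(z_k-z_{k+1})\big].$$
Using $z_{k+1}\in H_k$, $\tau\le\frac12$ and $\|g_k\|\nu_k\le\frac1{2\beta}\|g_k\|^2+\frac\beta2\nu_k^2$, we obtain
$$\langle g_k,x_{k+1}-x_k\rangle\le2\tau\epsilon-\frac\tau{2\beta}\|g_k\|^2+\beta\tau^2\nu_k^2.$$

Define
$$r_k=f_i(x_k)-f_i(x_\star)-2D\sqrt{\beta\epsilon}-\tfrac32\beta\tau^2\sum_{l<k}\nu_l^2.$$
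Applying (9) with $u=x_k$ and with $u=x_\star$ gives
$$r_{k+1}\le r_k+2\tau\epsilon-\frac\tau{2\beta}\|g_k\|^2,\qquad r_{k+1}+2D\sqrt{\beta\epsilon}\le D\|g_k\|.$$
Put $q_k=\tau r_k/(2\beta D^2)$. Whenever $q_{k+1}>0$, these inequalities imply $q_{k+1}+q_{k+1}^2\le q_k$. Smoothness and (1) at $x_\star$ give $r_1\le\beta D^2/2$, so $q_1\le1/8$.

If $q_{K+1}>0$, then $0<q_{K+1}\le\dots\le q_1\le1/8$ and
$$\frac1{q_{k+1}}\ge\frac1{q_k}+\frac1{1+q_{k+1}}\ge\frac1{q_k}+\frac89 .$$
In every case, therefore, $r_{K+1}\le9\beta D^2/(4\tau K)$. It follows that
$$f_i(x_{K+1})-f_i^\star\le\beta D^2\Big(\frac9{4\tau K}+\frac32\tau^2\Big)+2D\sqrt{\beta\epsilon}+\epsilon,$$
and substituting $\tau$ proves the claim. ∎

### 5.2 Reduction Approach: Estimating the Optimal Values

We use a standard form of accelerated gradient descent. Appendix A gives the method and its proof. Let $\mathcal B$ be the ball of radius $D$ about the origin.

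**Lemma 1.** Let $\Phi$ be a maximum of finitely many convex $\beta$-smooth functions, and let $z\in\mathcal B$. The procedure $\mathrm{AGD}(\Phi,z,L)$ makes $L$ queries to these functions and returns $x,z^+\in\mathcal B$ with
$$\Phi(x)-\Phi(u)\le\frac{2\beta}{L(L+1)}\big(\|z-u\|^2-\|z^+-u\|^2\big)\qquad\text{for all }u\in\mathcal B.$$

**Lemma 2 (Reduction to value estimation).** Suppose numbers $c_i$ satisfy $0\le c_i-f_i^\star\le\eta$ for all $i$. With $K$ more queries, one can find a point whose MG is at most $\eta+\epsilon+2\beta D^2/K^2$ in the smooth case, and at most $\eta+\epsilon+GD/\sqrt K$ in the Lipschitz case.

*Proof.* The function $\Phi=\max_i(f_i-c_i)$ satisfies $\Phi\le\mathrm{MG}\le\Phi+\eta$. In the smooth case, apply Lemma 1 with $z=0$ and $u=x_\star$. In the Lipschitz case, the best of $K$ subgradient iterates with step $D/(G\sqrt K)$ has value at most $\Phi(x_\star)+GD/\sqrt K$. ∎

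The next algorithm estimates many values at once. It minimizes the average $f_S=\frac1{|S|}\sum_{i\in S}f_i$ and retires each objective whose gradient is small. Each epoch starts from the previous momentum point $z^+$, so all epochs share one distance budget. This is why the rate contains $\sqrt{\log m}$ instead of $\log m$.

> **Algorithm 2 (Retirement).** Set $E=\lceil\log_2(2+m/K)\rceil$, $L=\lceil K/E\rceil$, $\theta^2=8\beta^2D^2E/K^2+8\beta\epsilon$, $S=[m]$ and $z=0$. While $|S|>K$:
> 1. Set $(x,z)\leftarrow\mathrm{AGD}(f_S,z,L)$ and query $x$.
> 2. For each $i\in S$ with $\|\nabla f_i(x)\|\le\theta$, record $c_i=f_i(x)$ and remove $i$ from $S$.

**Lemma 3.** Suppose $E\le K$. Algorithm 2 stops within $2E$ epochs and $6K$ queries. Each recorded value satisfies $0\le c_i-f_i^\star\le2D\theta+\epsilon$.

*Proof.* The last claim follows from convexity and $\|x-x_\star\|\le2D$.

Let $\Delta_e\ge0$ be the average over $S$ of the gaps $f_i(x)-f_i^\star$ in epoch $e$, before removal. Lemma 1 with $u=x_\star$ telescopes. If $2E$ epochs are run, then
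$$\sum_{e\le2E}\Delta_e\le\frac{2\beta D^2}{L^2}+2E\epsilon\le\frac{E\theta^2}{4\beta}.$$
If an epoch retains more than half of $S$, then (1) gives $\Delta_e>\theta^2/(4\beta)$. So at least $E$ of these epochs halve $S$, leaving $|S|\le m2^{-E}\le K$. The number of queries is at most $2E(L+1)\le6K$. ∎

*Proof of the upper bounds in Theorem 1.* The stated rates change by a constant factor when $K$ does, so it suffices to use $O(K)$ queries. For bounded $K$ we output the origin.

In the Lipschitz case, if $K<m$, the origin has gap at most $GD$. Otherwise run $\lfloor K/m\rfloor$ subgradient steps on each objective, and let $c_i$ be the best value found. Lemma 2 applies with $\eta=GD\lfloor K/m\rfloor^{-1/2}$.

In the smooth case, gaps are nonnegative, so $K$ steps of AGD on $f_S$ leave every $i\in S$ with gap at most $2|S|\beta D^2/K^2$. Taking $S=[m]$ gives the first term of $\rho$. Theorem 5 gives the third term.

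For the second term we may assume $E\le K$, since otherwise the third term is no larger. Run Algorithm 2. Then run $K$ steps of AGD on the average of the remaining objectives, of which there are at most $K$, and record their values at the output. Lemma 2 applies with
$$\eta=\max\{2D\theta,\ 2\beta D^2/K\}\le6\beta D^2\sqrt E/K.$$
It gives $\mathrm{MG}\le8\beta D^2\sqrt E/K$, using at most $9K$ queries in total. ∎

### 5.3 Computational Complexity

A step of Algorithm 1 costs the same as a step of PAMOO: one Jacobian and one quadratic program in $m$ variables. Algorithm 2 needs one gradient of an averaged loss per step, and full Jacobians only at the ends of its $O(\log(2+m/K))$ epochs.

For aligned objectives, the final stage can be made equally cheap. Run MG-AMOO with gradient steps, using $c_i$ in place of $f_i^\star$. The selected objective has gap at least $\mathrm{MG}-\eta$, so the analysis of Kretzu et al. gives error $\eta+2\beta D^2/K$. This preserves the second term of $\rho$.

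## 6 Relaxing the Alignment Assumption: $\epsilon$-Approximate AMOO

When the optimal values are given, approximate alignment adds only $\epsilon$ to the error, by Lemma 2 with $\eta=0$. Without them, smooth problems have an additional term.

**Theorem 6.** For $m\ge2$, $K\ge1$ and $\epsilon\ge0$, the deterministic minimax error over $\epsilon$-aligned instances is

1. $\Theta\big(GD\min\{1,\sqrt{m/K}\}+\epsilon\big)$ for $G$-Lipschitz objectives;
2. $\Theta\big(\beta D^2\rho(m,K)+\min\{1,m/K\}\,D\sqrt{\beta\epsilon}+\epsilon\big)$ for $\beta$-smooth objectives.

The proof is in Appendix C. In particular, each term of Theorem 5 is necessary for a deterministic guarantee independent of $m$. Reducing the error well below $D\sqrt{\beta\epsilon}$ takes $\Omega(m)$ queries.

## 7 Conclusions, Limitations & Future Work

We determined the deterministic minimax rates of convex AMOO with unknown optimal values, under exact and approximate alignment. For Lipschitz losses, alignment alone cannot remove the dependence on $m$. For smooth losses it can, at the rate $K^{-2/3}$, and equal weights are optimal until $m$ exceeds the query budget.

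The lower bounds are worst-case and high-dimensional, and the $K^{-2/3}$ instances use exponentially many objectives. For randomized algorithms on aligned smooth losses, our bounds match within a factor $O(\sqrt{\log T})$ when $m\ge10^5T^3$. We leave the randomized rate for smaller $m$ open. Noisy oracles, non-convex losses and an empirical comparison are also left for future work.

## Appendix A: Proof of Lemma 1

The argument is standard (Nesterov, 2004; Tseng, 2008). Write $\Phi=\max_i\psi_i$. Put $\alpha_k=k/(2\beta)$, $\Gamma_k=k(k+1)/(4\beta)$, $\tau_k=\alpha_k/\Gamma_k$ and $x_0=z_0=z$. For $k=1,\dots,L$, set
$$y_k=(1-\tau_k)x_{k-1}+\tau_kz_{k-1},\qquad\Psi_k(v)=\max_i\{\psi_i(y_k)+\langle\nabla\psi_i(y_k),v-y_k\rangle\},$$
$$z_k=\arg\min_{v\in\mathcal B}\{\alpha_k\Psi_k(v)+\tfrac12\|v-z_{k-1}\|^2\},\qquad x_k=(1-\tau_k)x_{k-1}+\tau_kz_k .$$
Return $x=x_L$ and $z^+=z_L$.

We have $\Psi_k\le\Phi\le\Psi_k+\frac\beta2\|\cdot-y_k\|^2$ and $\beta\Gamma_k\tau_k^2\le1$. Convexity of $\Psi_k$, followed by strong convexity of the problem defining $z_k$, gives
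$$\begin{aligned}\Gamma_k\Phi(x_k)&\le\Gamma_{k-1}\Phi(x_{k-1})+\alpha_k\Psi_k(z_k)+\tfrac12\|z_k-z_{k-1}\|^2\\&\le\Gamma_{k-1}\Phi(x_{k-1})+\alpha_k\Phi(u)+\tfrac12\|z_{k-1}-u\|^2-\tfrac12\|z_k-u\|^2.\end{aligned}$$
Sum over $k$ and divide by $\Gamma_L=\sum_k\alpha_k$. ∎

## Appendix B: Proof of Theorem 4

We replace the adaptive adversary by a random path in a wide tree. Put $B=10^5T^3$ and $E=\min\{\lfloor\log_Bm\rfloor,\lfloor T^{2/3}\rfloor\}$. As before, let $\delta=E/T^2$, $s^2=\delta E/T$ and $e(k)=\lceil kE/T\rceil$. Then $s^2\le\delta$ and $\delta E^2\le1$.

**The instance.** Index the objectives by words $i\in[B]^E$, and let surplus objectives be zero. Take orthonormal vectors $v_\pi$ for the nonempty words $\pi$ of length at most $E$. Let $U(\pi)$ be the span of the vectors whose words have $\pi$ as a prefix.

Draw $j\in[B]^E$ uniformly. Independently draw $w_1,\dots,w_T$ uniformly from the unit spheres of $B'$-dimensional subspaces, orthogonal to each other and to all $v_\pi$. Let $d(i)$ be one plus the length of the longest common prefix of $i$ and $j$, capped at $E$. Define
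$$a_{i,e}=\sqrt\delta\,v_i+\sqrt{\delta/E}\sum_{r=e}^{E-1}v_{i_{\le r}}\in U(i_{\le e}),\qquad o_k=2ks^2+6\delta e(k),$$
$$\ell_{i,k}(z)=\langle a_{i,e(k)}+sw_k,z\rangle-o_k,\qquad W(z)=3\|z\|-56,\qquad\mu_i=-8\delta(d(i)+1)-\sqrt\delta\,\mathbf 1_{i=j},$$
$$\phi_i=\max\Big\{W,\ \max_{k:\,e(k)\le d(i)}\ell_{i,k},\ \mu_i\Big\},\qquad f_i=M\phi_i .$$
Note that $\|a_{i,e}\|^2\le2\delta$, $\mu_i\ge-17$ and $8\delta e(k)-2\delta\le o_k\le8\delta e(k)$.

**Alignment.** Let
$$x_\star=-v_j-8\sqrt{\delta E}\sum_{r=1}^{E-1}v_{j_{\le r}}-\frac{10\delta}s\sum_kw_k .$$
Then $\|x_\star\|^2\le1+64+100<13^2$, so $W(x_\star)\le-17$. When $e(k)\le d(i)$,
$$\ell_{i,k}(x_\star)=-\sqrt\delta\,\mathbf 1_{i=j}-8\delta(d(i)-e(k))-10\delta-o_k\le\mu_i.$$
Thus $x_\star$ minimizes every $f_i$, and $f_i^\star=\mu_i$.

**A simulated run.** Fix the algorithm's random bits. In round $k$, with $e=e(k)$, answer according to $f_i$ if $d(i)<e$. Otherwise answer according to the envelope of
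$$\phi_i^k=\max\Big\{W,\ \max_{l\le k}\ell_{i,l},\ -8\delta(e+1)\Big\}.$$
These answers depend only on $w_1,\dots,w_k$ and the first $e-1$ letters of $j$. Given those letters, $x_k$ is independent of the letter $j_e$ and of $w_k,\dots,w_T$.

Call round $k\le T$ *good* if $\|x_k\|>59$, or if both of the following hold:

- $|\langle w_l,x_k\rangle|\le s/2$ for all $l\ge k$;
- the projection of $x_k$ onto $U(j_{\le e})$ has norm at most $\sqrt\delta/2$.

The $B$ choices of $j_e$ give orthogonal subspaces. By Markov's and Chebyshev's inequalities, some round fails to be good with probability at most
$$4\cdot59^2\Big(\frac T{\delta B}+\frac{T^2}{s^2B'}\Big),$$
which is below $1/2$ for large $B'$.

**Good rounds are answered correctly.** If $\|x_k\|>59$, then $\mathrm{prox}_W(x_k)$ has norm above 56. There $W$ exceeds every other term, since the affine pieces have slopes of norm below 2 and negative constant terms. By (L), the true and simulated answers agree.

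Otherwise, fix $i$ with $d(i)\ge e$ and let $z=\mathrm{prox}_{\phi_i^k}(x_k)$. Since $W$ is inactive at the origin, optimality gives
$$(1+\kappa)z=x_k-\sum_{l\le k}\lambda_l\,(a_{i,e(l)}+sw_l),\qquad\kappa,\lambda_l\ge0,\quad\sum_l\lambda_l\le1.$$
Hence $\langle w_k,z\rangle\ge-3s/2$, and $\langle w_l,z\rangle\le s/2$ for $l>k$. Every later piece of phase $e$ is therefore at most $\ell_{i,k}$ at $z$. If $i_{\le e}\ne j_{\le e}$, these pieces are the only difference between $\phi_i$ and $\phi_i^k$, and (L) applies.

If $i_{\le e}=j_{\le e}$, the projection of $z$ onto $U(j_{\le e})$ has norm at most $2\sqrt\delta$. Thus $|\langle a_{i,e'},z\rangle|\le3\delta$ for all $e'\ge e$. Pieces of later phases carry an extra offset of at least $6\delta$, so they too are at most $\ell_{i,k}$ at $z$. Moreover,
$$\ell_{i,k}(z)\ge-3\delta-\tfrac32s^2-8\delta e>-8\delta(e+1)\ge\mu_i.\tag{10}$$
Both floors are strictly inactive at $z$. So $z$ is also the proximal point of $\max\{W,\max_{l\le k}\ell_{i,l}\}$, and both $\phi_i$ and $\phi_i^k$ agree with this function at $z$. By (L), the answers agree.

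**Conclusion.** With probability at least $1/2$, all rounds are good and the simulated run is the true run. Then $f_j(x_T)\ge-8\delta(E+1)=f_j^\star+\sqrt\delta$. This follows from (10) with $k=T$ and $i=j$, or from the wall $W$ if $\|x_T\|>59$. Averaging over the random bits and rescaling gives an instance with expected gap at least $\beta D^2\sqrt E/(338\,T)$. ∎

## Appendix C: Proof of Theorem 6

**Lower bounds.** It suffices to bound each term separately. Aligned instances are $\epsilon$-aligned, so Theorem 1 gives the first terms. The pairs $G|x\pm\epsilon/G|$ and $\frac\beta2(x\pm\sqrt{2\epsilon/\beta})^2$ satisfy $\min\mathrm{MG}=\mathrm{MG}(0)=\epsilon$, which gives the last terms.

For the middle term in part 2 we may assume $0<\epsilon\le\beta D^2$, since otherwise it is at most $\epsilon$. Run the construction of Theorem 3 with $E=1$, $N=\min\{m,T\}$ and $\delta=4\epsilon/(7\beta D^2)$. Every $\xi_k$ is zero. By (6) and $M\phi_i\le\phi_i$, we have $\mathrm{MG}(x^\circ)\le7\delta$. By (8), $\|x^\circ\|\le2$. Rescaling with $R=2$ gives an $\epsilon$-aligned instance, and (7) becomes
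$$\mathrm{MG}(x_T)\ge\frac NT\,D\sqrt{\beta\epsilon/28}.$$

**Upper bounds.** In the Lipschitz case, the argument of Section 5.2 applies with $\eta$ increased by $\epsilon$.

In the smooth case, $\mathrm{MG}(0)\le\beta D^2+2\epsilon$ by smoothness and (1). Together with Theorem 1, this lets us assume $0<\epsilon\le\beta D^2$ and use $O(K)$ queries.

We first estimate the values of any $m'\le K$ objectives. Let $L=\min\{K,\lceil D\sqrt{\beta/\epsilon}\,\rceil\}$, so that $\epsilon\le4\beta D^2/L^2$. Split the objectives into at most $\lceil K/L\rceil$ groups, each of size at most $1+m'L/K$. Run $L$ steps of AGD from the origin on the average of each group, and query the output. This takes at most $4K$ queries.

By Lemma 1, each group has average gap at most $2\beta D^2/L^2+\epsilon\le6\beta D^2/L^2$. Every recorded value therefore has error at most
$$6\beta D^2\Big(\frac1{L^2}+\frac{m'}{KL}\Big)\le\frac{12m'\beta D^2}{K^2}+\frac{6m'}KD\sqrt{\beta\epsilon}+6\epsilon.\tag{11}$$

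If $m\le K$, then $\rho=m/K^2$, and (11) with Lemma 2 proves the claim.

If $m>K$, dropping the first term from the definition of $\rho$ changes it by at most a constant factor. Theorem 5 handles the third term. For the second term we may again assume $E\le K$ in Algorithm 2. Run that algorithm, apply (11) to the remaining objectives, and finish with Lemma 2. The error is $O(\beta D^2\sqrt E/K+D\sqrt{\beta\epsilon}+\epsilon)$, as required. ∎
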